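\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Clustering arbitrarily many spherical Gaussians in high dimension:\\ the sample-size-free separation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separation conditions for clustering Gaussian data usually depend on the sample size, on the number of clusters, or on the cluster sizes. This paper determines the smallest separation that works without any such dependence. The clusters are spherical Gaussians in $\R^n$ with a common known variance $\sigma^2$. The goal is to misclassify a vanishing fraction of the points as $n\to\infty$, uniformly over the sample size and over the number, sizes and positions of the clusters. We prove that the threshold for the distance between centers is $\sigma\sqrt{2n}$. For centers confined to a ball of radius $\sigma\sqrt{Vn}$, with $V$ fixed, it is $\sigma\sqrt{2nV/(1+V)}$. Below the threshold, every estimator misclassifies at least about half of the points on some instance with exponentially many clusters. Above it, clustering is possible for every packing of centers, although the densest packings are not known. The estimator that proves this is not computationally efficient. The weighted total variation convex model of Xu, Xia and Ji is shown to succeed above $2\sigma\sqrt n$, for any number of clusters whose sizes are subexponential in $n$.
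\end{abstract}

\section{Introduction}

In clustering, one is given feature vectors $A_1,\dots,A_m\in\R^n$, the rows of a data matrix $A$, and has to decide which of them come from the same source. The basic statistical model is
\begin{equation}\label{eq:model}
A_i=\mu_i+\sigma Z_i,\qquad i=1,\dots,m,
\end{equation}
where the $Z_i$ are independent standard Gaussian vectors. Two indices belong to the same cluster when their centers $\mu_i$ are equal. Guarantees for a clustering method take the form of a separation condition, that is, a lower bound $\Delta$ on the distance between distinct centers. We write $k$ for the number of clusters.

\subsection{Separation conditions for TV-based convex clustering}
Total variation (TV) based convex clustering \cite{Hocking,Lindsten} fits a representative to every point and penalizes the differences between representatives. Xu, Xia and Ji \cite{XXJ} studied the weighted model
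\begin{equation}\label{eq:tv}
\widehat X=\operatorname*{argmin}_{X\in\R^{m\times n}}\ \|A-X\|_F^2+c\sum_{i<j}e^{-r\|A_i-A_j\|_2^2}\|X_i-X_j\|_1 .
\end{equation}
They showed that, under a genericity assumption, suitable $c$ and $r$ recover the clusters whenever all distances between clusters exceed all cluster diameters. They emphasized that this condition involves neither the number of clusters nor their sizes. For the model \eqref{eq:model} it asks for $\Delta$ of order $\sigma(\sqrt n+\sqrt{\log m})$. They suggested a spectral projection to remove the term $\sqrt n$, but that step brings back $k$ and the smallest mixing weight.

Later work treated general weights \cite{STY} and local weights \cite{DM}. Jiang, Vavasis and Zhai \cite{JVZ} removed the dependence on $m$ by allowing some points to be misclassified. Their separation is inversely proportional to the smallest mixing weight.

\subsection{Information-theoretic separation conditions}
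Sharp thresholds for exact recovery are known for two clusters \cite{Ndaoud} and for slowly growing $k$ \cite{CY}. Sharp misclassification exponents have recently been obtained for unequal clusters, under a condition that implies $k=o(\Delta^2/\sigma^2)$ \cite{CY2}.

For many clusters, the worst-case results we know hold up to unspecified constants. Even, Giraud and Verzelen \cite{EGV} showed that exact $k$-means partially recovers $k$ balanced clusters when $\Delta^2/\sigma^2$ exceeds a constant times $\log k+\sqrt{nk\log k/m}$. They proved that this order is optimal when $n$ is at least a constant times $\log k$. Very small clusters arise in feature matching \cite{CD} and in record linkage \cite{JLD}.

\subsection{Motivations and contributions}
The point emphasized in \cite{XXJ} leads to a question about the clustering problem itself. \emph{What is the weakest separation condition that involves neither the sample size, nor the number of clusters, nor their sizes?} With $\Delta$ fixed and $m$ unbounded, some errors cannot be avoided. We therefore ask that the fraction of errors tend to zero as the dimension grows.

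We prove that the threshold is $\sigma\sqrt{2n}$, the typical distance between two points of one cluster. In particular, the term $\sqrt n$ in \cite{XXJ} cannot be removed from any condition of this kind. We also find the threshold when the centers lie in a ball of given radius. Finally, we show that the model \eqref{eq:tv} comes within a factor $\sqrt2$ of $\sigma\sqrt{2n}$ when the cluster sizes are $e^{o(n)}$.

The difficulty is that the centers can form an arbitrary sphere packing. Suppose that two observations are linked when their distance is at most about $\sigma\sqrt{2n}$. The number of false links is then governed by the number of centers in a ball of that radius. If $\Delta$ exceeds $2\sigma\sqrt n$ by a constant factor, this number is bounded. If $\Delta$ is smaller than $2\sigma\sqrt n$ by a constant factor, it can be exponentially large. At $\Delta=\sigma\sqrt{2n}$, the Kabatiansky--Levenshtein bound \cite{KL} still allows an average of about $2^{0.4n}$. Our proof does not need to know how dense the packing can be. It replaces the distance test by a test adapted to the packing, and it shows that this test can be specified at negligible cost.

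\subsection{Notations and definitions}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\phi_t$ for the density of $\mathcal N(0,tI_n)$. Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information. All limits are taken as $n\to\infty$.

\begin{definition}[separated configurations]
For $\Delta>0$ and $V\in(0,\infty]$, let $\mathcal M_m(\Delta,V)$ be the set of $\mu=(\mu_1,\dots,\mu_m)$ such that $\|\mu_i\|^2\le V\sigma^2n$ for all $i$, and $\|\mu_i-\mu_j\|\ge\Delta$ whenever $\mu_i\ne\mu_j$. The partition of $[m]$ into clusters is denoted by $\Pi(\mu)$.
\end{definition}

\begin{definition}[misclassification rate]
For partitions $\Pi,\Pi'$ of $[m]$, let $d(\Pi,\Pi')$ be the least number of indices whose deletion makes them equal, and let $\err(\Pi,\Pi')=d(\Pi,\Pi')/m$. This is the usual fraction of wrong labels under the best relabeling. The \emph{uniform risk} is
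\[
\mathcal R_n(\Delta,V)=\sup_{m\ge1}\ \inf_{\widehat\Pi}\ \sup_{\mu\in\mathcal M_m(\Delta,V)}\E\,\err\big(\widehat\Pi,\Pi(\mu)\big).
\]
The infimum is over randomized estimators, which may use $\sigma$, $\Delta$ and $V$.
\end{definition}

For $v>0$, we call $\Omega_v=\{x\in\R^n: vn-1\le\|x\|^2\le vn\}$ a \emph{shell}. Throughout, $\lambda$ stands for $v/(1+v)$.

\section{Main results}

\subsection{Clustering data with any number of clusters}

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix $V\in(0,\infty]$ and $\eps>0$. Let $\Lambda=V/(1+V)$, with $\Lambda=1$ if $V=\infty$. The following holds in the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $\Delta^2\ge(2\Lambda+\eps)\sigma^2n$, then $\mathcal R_n(\Delta,V)\to0$.
\item[(ii)] If $0<\Delta^2\le(2\Lambda-\eps)\sigma^2n$, then $\liminf\mathcal R_n(\Delta,V)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Uniformity]
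Part (i) assumes no relation between $m$ and $n$. Singletons, pairs and arbitrarily large clusters may occur in the same data set, and the estimator is not told $k$.
\end{remark}

\begin{remark}[The hard instances]
The instances used for (ii) have $m=e^{\Theta(n)}$ points, and all but $o(m)$ of them lie in clusters of size two. Declaring every point a singleton has error $1/2+o(1)$ on these instances. So below the threshold no method does asymptotically better on them than ignoring the data.
\end{remark}

\subsection{Testing whether two observations share a center}
The main step towards (i) concerns a single distribution of centers. Suppose that two independent centers are rarely closer than the threshold distance. Then one can recognize two noisy copies of the same center, with a false alarm probability that is almost as small. Here $\sigma=1$.

\begin{theorem}[Common-center test]\label{thm:test}
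Fix $\eps,\gamma\in(0,1)$ and let $n\ge n_0(\eps,\gamma)$. Let $v>0$, and let $\nu$ be a finitely supported probability measure on $\Omega_v$. Take $X,X'\sim\nu$ and standard Gaussian vectors $Z,Z'$, all independent, and set
\[
\beta=\PP\big(\|X-X'\|^2\le(2\lambda+\eps)n\big).
\]
Then there is a measurable set $\mathcal E\subset\R^n\times\R^n$ such that
\[
\PP\big((X+Z,X+Z')\in\mathcal E\big)\ge1-\gamma
\quad\text{and}\quad
\PP\big((X+Z,X'+Z')\in\mathcal E\big)\le e^{\gamma n}\beta .
\]
\end{theorem}

\subsection{Clustering with the weighted TV model}
Let $\Pi(\widehat X)$ be the partition that groups equal rows of the minimizer of \eqref{eq:tv}.

\begin{theorem}[Weighted TV model]\label{thm:tv}
Fix $\eps\in(0,1)$. Suppose that $\mu\in\mathcal M_m(\Delta,\infty)$ with $\Delta^2\ge(4+\eps)\sigma^2n$, and that every cluster has at most $g$ points. Set
\[
\ell=(2+\eps/8)n,\qquad r=2\sigma^{-2}\log(10mn),\qquad c=\sigma e^{r\sigma^2(\ell+1/2)} .
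\]
Then $\E\,\err(\Pi(\widehat X),\Pi(\mu))\le g^2e^{-\kappa n}$ for $n\ge n_0(\eps)$, where $\kappa>0$ depends only on $\eps$.
\end{theorem}

The bound does not depend on $m$ or $k$, and it tends to zero when $\log g=o(n)$. The instances of Theorem~\ref{thm:main}(ii) consist essentially of pairs, so small clusters are the hard case.

\subsection{Connections to other related works}
Part (ii) of Theorem~\ref{thm:main} combines two known ideas. Matching two Gaussian databases with $k$ entries requires mutual information about $\log k$ per matched pair \cite{DCK}; see also \cite{KNW,WWXY}. Moreover, a random code can be expurgated to the Gilbert--Varshamov distance. These works on matching treat random Gaussian centers. The main new statement is part (i): no arrangement of centers and no choice of cluster sizes needs more separation than random pairs do.

When the centers are known, clustering becomes decoding for the Gaussian channel, and $V=\infty$ is the setting of Poltyrev \cite{Poltyrev}. Channel capacity also governs the estimation of exponentially many random centers \cite{RBO}. In our problem the codebook is unknown and adversarial, and a codeword may be observed only once or twice.

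The proofs borrow several tools. Revealing a few variables to make the others nearly pairwise independent is the pinning argument of \cite{Montanari,RT}. Following a stable map along a path of correlated inputs until it enters a forbidden range of distances comes from overlap-gap proofs of hardness \cite{GJW,HS}. Here that argument is used to construct a test. We also split each observation into two independent copies, as in \cite{Fission}.

\subsection{Clustering procedure}
The estimator behind Theorem~\ref{thm:main}(i) has four steps.
\begin{enumerate}
\item Split the data into a slightly noisier copy and an independent, much noisier copy.
\item From the first copy, build a list of $e^{o(nm)}$ partitions, one of which is close to the truth.
\item Discard the partitions that join too many points lying far apart in the second copy.
\item Return a remaining partition that is approximately coarser than all the remaining ones.
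\end{enumerate}
The rule in Step 2 is obtained from the minimax theorem, and the list is exponentially long. The procedure is therefore an existence proof and not a practical algorithm.

\section{Conclusion}
For spherical Gaussian clusters of known variance in high dimension, the separation needed to cluster almost all points, uniformly over sample sizes and cluster structures, is $\sigma\sqrt{2n}$. The weighted TV model is within a factor $\sqrt2$ of this value for clusters of subexponential size.

Two questions remain open. We do not know whether the model \eqref{eq:tv}, or any polynomial-time method, reaches the threshold. We also have not determined the threshold when the number of clusters is limited to $k=e^{\Theta(n)}$ and the centers are unbounded. The construction in Appendix~\ref{app:lower} suggests $\Delta^2=2\sigma^2n\sqrt{1-k^{-2/n}}$ for that problem.

\appendix

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

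By scaling, $\sigma=1$ in all the appendices. The test is a likelihood ratio test, and the task is to show that the ratio is large when the center is shared. The proof has three steps.
\begin{enumerate}
\item Up to a factor $e^{o(n)}$, the ratio is a function of the center alone.
\item Draw a posterior sample from each of two observations with correlated noise. If the ratio is small, the squared distance between the samples avoids $[2\lambda n,(2\lambda+\eps)n]$. It lies above this interval when the noises are nearly independent.
\item As the noises decorrelate, the squared distance starts below the interval and moves in small steps. This contradicts the second step.
\end{enumerate}
In this appendix, $o(\cdot)$, $o_P(\cdot)$ and $O_P(\cdot)$ are uniform in $v$ and $\nu$. They may depend on constants that are declared fixed.

For $x\in\Omega_v$, expanding the squares and applying Chebyshev's inequality gives
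\begin{equation}\label{eq:norms}
\frac{\|x+\sqrt tZ\|^2}{v+t}=n+o_P(n)\quad(\tfrac12\le t\le1),
\qquad
\|x-\lambda(x+Z)\|^2=\lambda n+o_P(n).
\end{equation}
The second relation uses $(1-\lambda)^2v+\lambda^2=\lambda$.

\subsection{Likelihood ratios}
Let $p_t=\nu*\phi_t$ and $f_t=p_t/\phi_{v+t}$. For $\rho\in[0,1)$, a \emph{$\rho$-pair} is $(B,B')=(X+Z,X+Z')$, where $Z,Z'$ are standard, jointly Gaussian, independent of $X\sim\nu$, and satisfy $\E[ZZ'^T]=\rho I_n$.

The half-sum and the difference of a $\rho$-pair are independent. So its density is $p_1(a)p_1(a')L_\rho(a,a')$, where $L_\rho=F_\rho G_\rho$ and, with $\bar a=(a+a')/2$,
\[
F_\rho(a,a')=\frac{f_{(1+\rho)/2}(\bar a)}{f_1(a)f_1(a')},
\qquad
G_\rho(a,a')=\frac{\phi_{v+(1+\rho)/2}(\bar a)\,\phi_{2(1-\rho)}(a-a')}{\phi_{v+1}(a)\,\phi_{v+1}(a')} .
\]
Note that $G_\rho$ is the ratio $L_\rho$ for the Gaussian prior $\mathcal N(0,vI_n)$. Define
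\[
u_t(x)=\E\log f_t(x+\sqrt tZ),\qquad \psi=u_{1/2}-2u_1,\qquad J=-\frac n2\log(1-\lambda^2).
\]

\begin{lemma}\label{lem:typical}
For fixed $\rho\in[0,1)$ and a $\rho$-pair $(B,B')$,
\[
\log F_\rho(B,B')\le\psi(X)+o_P(n),\qquad
\log G_\rho(B,B')\le J-\frac n2\log(1-\rho)+o_P(n).
\]
Both relations are equalities when $\rho=0$.
\end{lemma}

\begin{proof}
Let $U_t=X+\sqrt tZ$ with $t\in[1/2,1]$. Then $\nabla\log f_t(U_t)=-\E[Z\mid U_t]/\sqrt t+U_t/(v+t)$. The Gaussian Poincar\'e inequality, applied conditionally on $X$, gives
\begin{equation}\label{eq:poincare}
\E\big(\log f_t(U_t)-u_t(X)\big)^2\le t\,\E\|\nabla\log f_t(U_t)\|^2\le4n .
\end{equation}
Now realize $U_t$ by adding independent noise to $U_{1/2}$. Since $p_{1/2}/f_{1/2}=\phi_{v+1/2}$,
\[
\E\,\frac{f_t(U_t)}{f_{1/2}(U_{1/2})}=\int f_t\,\phi_{v+t}=1 .
\]
Markov's inequality and \eqref{eq:poincare} then give $u_t(X)\le u_{1/2}(X)+o_P(n)$. The claims about $F_\rho$ follow by applying \eqref{eq:poincare} to its three factors.

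By \eqref{eq:norms} and the law of large numbers for $\|B-B'\|^2$,
\[
\log G_\rho(B,B')=\frac n2\log\frac{(v+1)^2}{(2v+1+\rho)(1-\rho)}+o_P(n).
\]
The claims about $G_\rho$ follow because $(2v+1)/(v+1)^2=1-\lambda^2$.
\end{proof}

\subsection{Two unlikely events}
Let $\nu_a(dy)=\phi_1(a-y)\nu(dy)/p_1(a)$ be the posterior law of the center given one observation $a$.

\begin{lemma}\label{lem:gap}
Given a $\rho$-pair $(B,B')$, draw $Y\sim\nu_B$ and $Y'\sim\nu_{B'}$ independently. For every $\Gamma>0$,
\begin{align}
\PP\big(L_\rho(B,B')\le\Gamma,\ \|Y-Y'\|^2\le(2\lambda+\eps)n\big)&\le\Gamma\beta,\label{eq:gap1}\\
\PP\big(F_\rho(B,B')\le\Gamma,\ 2\lambda n\le\|Y-Y'\|^2\le(2\lambda+\eps)n\big)&\le\Gamma e^J\beta.\label{eq:gap2}
\end{align}
\end{lemma}

\begin{proof}
The law of $(Y,Y',B,B')$ is
\begin{equation}\label{eq:joint}
\nu(dy)\,\nu(dy')\,\phi_1(a-y)\,\phi_1(a'-y')\,L_\rho(a,a')\,da\,da' .
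\end{equation}
Bounding $L_\rho$ by $\Gamma$ and integrating proves \eqref{eq:gap1}.

For \eqref{eq:gap2}, bound $L_\rho$ by $\Gamma G_\rho$. It then suffices to show that
\[
M(y,y'):=\iint\phi_1(a-y)\phi_1(a'-y')G_\rho(a,a')\,da\,da'\le e^J
\]
whenever $y,y'\in\Omega_v$ and $\|y-y'\|^2\ge2\lambda n$.

Formula \eqref{eq:joint} also holds for the prior $\mathcal N(0,vI_n)$, with $L_\rho=G_\rho$. So $M$ is the density of $(Y,Y')$ under that prior, relative to the product of its marginals. Under that prior, $Y$ and $Y'$ are jointly Gaussian with variance $v$ and correlation $\varrho=\lambda(v+\rho)/(v+1)\in(0,1)$ in each coordinate. Hence
\[
\log M(y,y')=-\frac n2\log(1-\varrho^2)+\frac{\varrho(\|y\|^2+\|y'\|^2)}{2v(1+\varrho)}-\frac{\varrho\|y-y'\|^2}{2v(1-\varrho^2)} .
\]
Using $\|y\|^2,\|y'\|^2\le vn$, $\|y-y'\|^2\ge2\lambda n$ and $\lambda/v=1-\lambda$, we get
\[
\log M(y,y')\le\frac n2\Big[-\log(1-\varrho^2)+\frac{2\varrho}{1-\varrho^2}(\lambda-\varrho)\Big].
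\]
The bracket is the tangent at $\varrho$ to the convex function $x\mapsto-\log(1-x^2)$, evaluated at $\lambda$. So $\log M(y,y')\le J$.
\end{proof}

\subsection{A path of posterior samples}
Let $\hat x(a)$ and $C(a)$ be the mean and covariance of $\nu_a$. Differentiating $\nu_a$ in $a$ shows that the Jacobian of $\hat x$ is $C$. For now, assume that for a fixed constant $K$,
\begin{equation}\label{eq:reg}
\E\|C(X+Z)\|_F^2\le Kn .
\end{equation}
Set $\zeta=\eps/45$. Fix $\rho\in(0,1)$, and then an even integer $N$, so that
\begin{equation}\label{eq:choice}
2(1-\rho)(2K/\gamma+1)\le\zeta^2/2,\qquad-\log(1-\rho^N)\le\gamma/4 .
\end{equation}
Let $Z^0,\dots,Z^N$ be a stationary Gaussian Markov chain, independent of $X$, with standard marginals and one-step correlation $\rho$. Put $B_j=X+Z^j$. Then $(B_0,B_j)$ is a $\rho^j$-pair for $j\ge1$. Given all these variables, draw $Y_j\sim\nu_{B_j}$ independently.

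Let $\mathcal H$ be the event that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|Y_0-Y_N\|^2\le(2\lambda+\eps)n$;
\item[(b)] $2\lambda n\le\|Y_0-Y_j\|^2\le(2\lambda+\eps)n$ for some $1\le j\le N$.
\end{enumerate}
Let $\mathcal X=\{x:\E\|C(x+Z)\|_F^2\le2Kn/\gamma\}$. By \eqref{eq:reg} and Markov's inequality, $\nu(\mathcal X)\ge1-\gamma/2$.

\begin{lemma}\label{lem:path}
Under \eqref{eq:reg}, every $\mathcal B\subset\mathcal X$ satisfies $\PP(X\in\mathcal B,\ \mathcal H)\ge2^{-N}\nu(\mathcal B)-o(1)$.
\end{lemma}

\begin{proof}
Write $\hat x_j=\hat x(B_j)$. Call step $j$ \emph{short} if $\|\hat x_j-\hat x_{j-1}\|^2+\|B_j-B_{j-1}\|^2\le\zeta^2n$.

\emph{All steps are short with probability at least $2^{-N}$.} Condition on $X=x\in\mathcal X$. The Hermite expansion gives $\E\|h(Z^1)-h(Z^0)\|^2\le2(1-\rho)\E\|\nabla h(Z^0)\|_F^2$ for Lipschitz maps $h$. By \eqref{eq:choice} and Markov's inequality, one step is short with probability at least $1/2$.

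Multiply the transition kernel of the chain by the indicator of a short step. The indicator is symmetric and the chain is reversible, so this defines a bounded self-adjoint operator $\mathsf T$ on $L^2(\phi_1)$. Since $N$ is even, Jensen's inequality for the spectral measure gives
\[
\PP(\text{all steps are short}\mid X=x)=\langle1,\mathsf T^N1\rangle\ge\langle1,\mathsf T1\rangle^N\ge2^{-N}.
\]

\emph{The distances are determined by the observations.} Put $e_j=Y_j-\hat x_j$ and $b_j=\hat x_j-\lambda B_j$. We have $\E\|e_j\|^2=\E\|X-\hat x_j\|^2\le n$ and $\E\|b_j\|^2\le\E\|X-\lambda B_j\|^2\le n$. So $e_j$, $b_j$ and $\hat x_0-\hat x_j$ all have squared norm $O_P(n)$.

Let $w$ be a vector determined by the variables other than $Y_j$. Given those variables, $\langle e_j,w\rangle$ has mean zero and variance at most $\|C(B_j)\|_F\|w\|^2$. By \eqref{eq:reg}, $\|C(B_j)\|_F=O_P(\sqrt n)$. Hence $\langle e_j,w\rangle=o_P(n)$ whenever $\|w\|^2=O_P(n)$.

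The pair $(Y_j,B_j)$ has the law of $(X,X+Z)$, and $Y_j-\lambda B_j=e_j+b_j$. So \eqref{eq:norms} gives
\begin{equation}\label{eq:eb}
\|e_j\|^2+\|b_j\|^2=\lambda n+o_P(n).
\end{equation}
Define $D_j=2\lambda n-\|b_0\|^2-\|b_j\|^2+\|\hat x_0-\hat x_j\|^2$ for $0\le j\le N$. Expanding $Y_0-Y_j=e_0-e_j+(\hat x_0-\hat x_j)$ and using \eqref{eq:eb}, we obtain $\|Y_0-Y_j\|^2=D_j+o_P(n)$ for $j\ge1$. Since $N$ is fixed, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|b_j\|\le2\sqrt n\quad(0\le j\le N),\qquad
\big|\|Y_0-Y_j\|^2-D_j\big|\le\eps n/3\quad(1\le j\le N).
\end{equation}

\emph{Short steps and \eqref{eq:good} imply $\mathcal H$.} If $D_j\le(2\lambda+\eps/3)n$ for all $j$, then (a) holds. Otherwise let $j$ be the first index with $D_j>(2\lambda+\eps/3)n$. Since $D_0\le2\lambda n$, we have $j\ge1$. The bound on $D_{j-1}$ gives $\|\hat x_0-\hat x_{j-1}\|^2\le9n$, and shortness gives $\|b_j-b_{j-1}\|\le2\zeta\sqrt n$. Therefore
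\[
D_j-D_{j-1}\le8\zeta n+(6\zeta+\zeta^2)n\le15\zeta n=\eps n/3 .
\]
Thus $(2\lambda+\eps/3)n<D_j\le(2\lambda+2\eps/3)n$, and (b) follows from \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
First assume \eqref{eq:reg}. Since $\nu$ has finite support, $\beta>0$. Let $\mathcal E=\{L_0\ge e^{-\gamma n}/\beta\}$. For independent centers $L_0$ has mean one, so $\mathcal E$ has probability at most $e^{\gamma n}\beta$.

For a shared center, consider
\[
\mathcal B=\{x\in\mathcal X:\ \psi(x)+J\le\log(1/\beta)-\gamma n/2\}.
\]
By Lemma~\ref{lem:typical} and \eqref{eq:choice}, outside an event of probability $o(1)$, the condition $X\in\mathcal B$ implies
\[
L_{\rho^N}(B_0,B_N)\le e^{-\gamma n/4}/\beta,\qquad
F_{\rho^j}(B_0,B_j)\le e^{-J-\gamma n/4}/\beta\quad(1\le j\le N).
\]
Lemma~\ref{lem:gap} then gives $\PP(X\in\mathcal B,\ \mathcal H)\le(N+1)e^{-\gamma n/4}+o(1)$. By Lemma~\ref{lem:path}, $\nu(\mathcal B)=o(1)$. Hence $X\in\mathcal X\setminus\mathcal B$ with probability at least $1-\gamma/2-o(1)$. Since $\log L_0=\psi(X)+J+o_P(n)$ for a $0$-pair, such a pair lies in $\mathcal E$ with probability at least $1-\gamma$ for large $n$.

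It remains to remove \eqref{eq:reg}. We use the following identity for the Gaussian channel \cite{PP}:
\[
\frac{d}{ds}\,\E\big\|X-\E[X\mid\sqrt sX+Z]\big\|^2=-\E\big\|\Cov(X\mid\sqrt sX+Z)\big\|_F^2 .
\]
The mean squared error on the left is at most $n/s$. Integrating over $[1-\eps/8,1]$ and using continuity, we find a rational $s$ in this interval with $\E\|\Cov(X\mid\sqrt sX+Z)\|_F^2\le16n/\eps$. We take the first such $s$ in a fixed enumeration, so that the test depends measurably on $\nu$.

The law of $\sqrt sX$ is supported on $\Omega_{sv}$ and satisfies \eqref{eq:reg} with $K=16/\eps$. Apply the case already proved to this law, with $\eps/2$ and $\gamma/2$, and call the resulting set $\mathcal E'$. The corresponding value of $\beta$ is at most the original one, because
\[
\frac{2sv}{1+sv}+\frac\eps2\le2\lambda+\frac\eps2\le s(2\lambda+\eps).
\]
An observation $a$ of $X$ is turned into an observation of $\sqrt sX$ by the random map $a\mapsto\sqrt s\,a+\sqrt{1-s}\,Z''$. Let $\mathcal E$ be the set of pairs that are sent into $\mathcal E'$ with probability at least $1/2$, using independent copies of $Z''$. By Markov's inequality, each error probability of $\mathcal E$ is at most twice that of $\mathcal E'$. This proves the theorem once $e^{\gamma n/2}\ge2$.
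\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For part (i), we first construct a short list of partitions when the centers lie in one shell. We then extend the construction to all configurations, and finally select a partition from the list.

We use Rankin's bound \cite{Rankin}. If $h$ points with mutual squared distances at least $D$ lie in a ball of squared radius $R<D/2$, then
\begin{equation}\label{eq:rankin}
h\le D/(D-2R).
\end{equation}
Indeed, the mean squared distance over all $h^2$ ordered pairs lies between $(1-1/h)D$ and $2R$.

For a nonempty list $\mathcal L$ of partitions, write $d(\Pi,\mathcal L)=\min_{\Pi'\in\mathcal L}d(\Pi,\Pi')$. In the proof of (i), all error terms are uniform in $m$ and in the configuration.

\subsection{A short list of partitions}

\begin{lemma}\label{lem:shell}
Fix $\eps,\gamma\in(0,1)$ and let $n\ge n_0(\eps,\gamma)$. Let $m\ge1$, $0<v\le n^4$ and $\Delta^2\ge(2\lambda+\eps)n$. There is a randomized rule that always outputs a list $\mathcal L$ of at most $e^{3\gamma nm}$ partitions and satisfies $\E\,d(\Pi(\mu),\mathcal L)\le2\gamma m$ for every $\mu\in\mathcal M_m(\Delta,\infty)$ with all centers in $\Omega_v$.
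\end{lemma}

\begin{proof}
If $m\le e^{\gamma n}$, list all partitions; there are at most $m^m$. So assume $m>e^{\gamma n}$.

\emph{Reduction to a prior.} The set of admissible $\mu$ is compact, and $\Pi(\mu)$ is locally constant on it. The law of $A$ is continuous in $\mu$ in total variation. So the risk functions of all rules are equicontinuous, and up to an arbitrarily small error we may restrict $\mu$ to a finite set.

For finite parameter and decision sets, the minimax risk over randomized rules equals the largest Bayes risk \cite{Ferguson}. Averaging a prior over permutations of $[m]$ does not decrease its Bayes risk. It therefore suffices to achieve Bayes risk at most $(\gamma+o(1))m$, uniformly over finitely supported exchangeable priors. Fix such a prior.

\emph{Pinning.} Let $Q(x)$ be the point of $n^{-1/2}\mathbb Z^n$ obtained by rounding $x$. Then $\|Q(x)-x\|\le1/2$, and $Q$ takes $e^{O(n\log n)}$ values on $\Omega_v$. Since $\Delta>1$, we have $Q(\mu_i)=Q(\mu_j)$ if and only if $\mu_i=\mu_j$.

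The variables $W_i=(Q(\mu_i),A_i)$ are exchangeable, and $W_m$ is conditionally independent of the others given $\mu_m$. With $H$ denoting entropy,
\[
I(W_m;W_1,\dots,W_{m-1})\le I(W_m;\mu_m)\le H(Q(\mu_m))+\tfrac12\E\|\mu_m-Q(\mu_m)\|^2\le n^2 .
\]
Let $t_0=\lfloor m/n\rfloor\ge m/(2n)$. By the chain rule and exchangeability, some $t\in[t_0,2t_0)$ satisfies
\[
\eta:=I(W_{t+1};W_{t+2}\mid\mathbf W)\le2n^3/m,\qquad\mathbf W=(W_1,\dots,W_t).
\]
Let $P$ be the law of $(\mathbf W,W_{t+1},W_{t+2})$. Let $P'$ be the law obtained by making the last two variables conditionally independent given $\mathbf W$. The Kullback--Leibler divergence of $P$ from $P'$ is $\eta$, and it dominates $\int(\sqrt{dP}-\sqrt{dP'})^2$. Hence every event $E$ satisfies
\begin{equation}\label{eq:hell}
P'(E)\le2P(E)+2\eta,\qquad P(E)\le2P'(E)+2\eta .
\end{equation}

\emph{The test has few false alarms.} Call an index $i>t$ \emph{new} if $Q(\mu_i)\notin\{Q(\mu_1),\dots,Q(\mu_t)\}$, and \emph{old} otherwise. Given $\mathbf W$, let $q$ be the probability that $i$ is new, and let $\nu$ be the law of $\mu_i$ given that $i$ is new. Neither depends on $i$. Apply Theorem~\ref{thm:test} to $\nu$, with $\eps/2$ and $\gamma$, to obtain $\beta$ and $\mathcal E$ as functions of $\mathbf W$. If $q=0$, take $\beta=0$ and $\mathcal E=\emptyset$.

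Let $E_1$ be the event that $t+1$ and $t+2$ are new and
\[
\|Q(\mu_{t+1})-Q(\mu_{t+2})\|\le\sqrt{(2\lambda+\eps/2)n}+1 .
\]
Then $P'(E_1)\ge\E[q^2\beta]$. Under $P$, the separation forces $\mu_{t+1}=\mu_{t+2}$ on $E_1$. So $t+1$ is the only index in $[t+1]$ that shares its center with $t+2$. By exchangeability this has probability at most $1/(t+1)\le2n/m$. Now \eqref{eq:hell} gives $\E[q^2\beta]\le8n^3/m$.

Let $E_2$ be the event that $t+1$ and $t+2$ are new and $(A_{t+1},A_{t+2})\in\mathcal E$. By Theorem~\ref{thm:test}, $P'(E_2)\le e^{\gamma n}\E[q^2\beta]$. By \eqref{eq:hell}, $P(E_2)\le20n^3e^{\gamma n}/m$. Exchangeability and Markov's inequality show that, with probability $1-o(1)$,
\begin{equation}\label{eq:arcs}
\#\{(i,j):\ i\ne j\text{ are new},\ (A_i,A_j)\in\mathcal E\}\le e^{2\gamma n}m .
\end{equation}

\emph{The list.} A \emph{guess} consists of values for $Q(\mu_1),\dots,Q(\mu_t)$ that are possible under the prior, together with a set of new indices. There are $e^{O(m\log n)}$ guesses. The data and a guess determine $\mathbf W$, and hence $\mathcal E$.

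For each guess, form a directed graph on $[m]$. Represent each grid value $y$ among $Q(\mu_1),\dots,Q(\mu_t)$ by the first index carrying it. The arcs are as follows.
\begin{itemize}
\item An index $i\le t$ points to the representative of $Q(\mu_i)$.
\item An old index $i$ points to the representative of every $y$ with $\|y-\lambda A_i\|^2\le(\lambda+\eps/4)n$.
\item A new index $i$ points to every new $j\ne i$ with $(A_i,A_j)\in\mathcal E$.
\end{itemize}
Discard the guess if there are more than $2e^{2\gamma n}m$ arcs. Otherwise, for each way of keeping at most one outgoing arc per index, list the partition into connected components. By the inequality of arithmetic and geometric means, there are at most $(1+2e^{2\gamma n})^m$ ways. List also the partition into singletons. For large $n$ the whole list has at most $e^{3\gamma nm}$ members.

Consider the correct guess. Distinct grid values are then at squared distance at least $(\Delta-1)^2\ge(2\lambda+3\eps/4)n$. By \eqref{eq:rankin}, each old index has at most $11/\eps$ outgoing arcs. So the guess is not discarded when \eqref{eq:arcs} holds.

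For each index that is not the first in its cluster, keep the arc to the first index of its cluster if that arc is present. The distance from the resulting partition to $\Pi(\mu)$ is at most the number of these arcs that are missing. None is missing for $i\le t$. By \eqref{eq:norms}, the expected number missing at old indices is $o(m)$.

The cluster of a new index contains only new indices, and their noise vectors are independent of $(\mu,\mathbf W)$. So the probability that a given index is new and its arc is missing is at most
\[
\E\Big[q\int\PP\big((x+Z,x+Z')\notin\mathcal E\mid\mathbf W\big)\,\nu(dx)\Big]\le\gamma .
\]
The Bayes risk is therefore at most $(\gamma+o(1))m$.
\end{proof}

\begin{lemma}\label{lem:list}
Fix $V\in(0,\infty]$ and $\eps,\gamma\in(0,1)$. Let $n\ge n_0(V,\eps,\gamma)$, $m\ge1$ and $\Delta^2\ge(2\Lambda+\eps)n$. There is a randomized rule that always outputs a list $\mathcal L$ of at most $e^{4\gamma nm}$ partitions and satisfies $\E\,d(\Pi(\mu),\mathcal L)\le3\gamma m$ for every $\mu\in\mathcal M_m(\Delta,V)$.
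\end{lemma}

\begin{proof}
Suppose first that $V<\infty$. Label each index $i$ by the least integer $j\ge1$ with $\mu_i\in\Omega_{j/n}$. There are at most $\lceil Vn\rceil^m$ labelings. Each of these shells has $\lambda\le\Lambda+1/n$, so Lemma~\ref{lem:shell} applies to it with $\eps/2$.

For each labeling, apply the rule of that lemma to every group of equally labeled indices. Then list all partitions obtained by choosing one listed partition in each group. This gives at most $e^{3\gamma nm}$ partitions per labeling. The true labeling is deterministic and splits no cluster, so the expected distance from $\Pi(\mu)$ to the list is at most $2\gamma m$.

Now let $V=\infty$. Draw $u$ uniformly from $[0,n^2)^n$, and let $\chi(x)=\lfloor(x-u)/n^2\rfloor\in\mathbb Z^n$ index the cube containing $x$. Then
\[
\E\sum_i\|\chi(\mu_i)-\chi(A_i)\|_1=n^{-2}\sum_i\E\|Z_i\|_1\le m/n .
\]
So this sum is at most $m$ with probability at least $1-1/n$. The number of vectors in $\mathbb Z^{mn}$ of $\ell_1$-norm at most $m$ is at most $2^m\binom{mn+m}{m}\le(2e(n+1))^m$.

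Label each index by the cube containing its center and by the first shell, centered at the lowest corner of that cube, that contains its center. At most $n^5$ shells are needed per cube, and all have $v\le n^4$. We obtain $e^{O(m\log n)}$ candidate labelings from the data, and they include the true one with probability at least $1-1/n$. Given $u$, the true labeling is deterministic. Proceeding as before gives expected distance at most $2\gamma m+m/n$.
\end{proof}

\subsection{Selection from the list}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $\eps<1$. Let $\Xi$ be an independent standard Gaussian matrix, let $\theta^2=\eps/8$, and put
\[
A'=A+\theta\,\Xi,\qquad A''=A-\theta^{-1}\Xi .
\]
These matrices are independent. They follow the model \eqref{eq:model} with variances $1+\theta^2$ and $1+\theta^{-2}$. After rescaling, $A'$ satisfies the hypotheses of Lemma~\ref{lem:list} with $\eps/2$.

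Write $\Pi=\Pi(\mu)$. Call a pair $\{i,j\}$ \emph{true} if $\mu_i=\mu_j$, and \emph{false} otherwise. Call it \emph{near} if $\|A''_i-A''_j\|^2\le2(1+\theta^{-2})n+\eps n/2$, and \emph{far} otherwise. The noncentral $\chi^2$ law increases stochastically with its noncentrality, and $\Delta^2\ge\eps n$. So Chernoff bounds give $\kappa=\kappa(\eps)>0$ such that a true pair is far, and a false pair is near, each with probability at most $e^{-\kappa n}$.

Fix $\alpha\in(0,1)$. Let $\gamma=\min\{\alpha^2/3,\kappa\alpha/8\}$, and build $\mathcal L$ from $A'$ by Lemma~\ref{lem:list}.

For partitions $\Pi'$ and $\Pi''$, let $d^+(\Pi',\Pi'')$ be the least number of deletions after which $\Pi'$ refines $\Pi''$. This quantity satisfies the triangle inequality, and
\[
d^+(\Pi',\Pi'')\le d(\Pi',\Pi'')\le d^+(\Pi',\Pi'')+d^+(\Pi'',\Pi').
\]
For a set $\mathcal P$ of unordered pairs, let
\[
w(\Pi',\mathcal P)=\sum_{\mathcal S\in\Pi'}\frac{\#\{\text{pairs of }\mathcal P\text{ inside }\mathcal S\}}{|\mathcal S|}.
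\]
Suppose that the largest intersection of a block $\mathcal S$ with a cluster has size $|\mathcal S|-h$. Then $\mathcal S$ contributes $h$ to $d^+(\Pi',\Pi)$, and it contains between $h|\mathcal S|/2$ and $h|\mathcal S|$ false pairs. Therefore
\begin{equation}\label{eq:w}
w(\Pi',\text{false})\le d^+(\Pi',\Pi)\le2w(\Pi',\text{false}).
\end{equation}

Fix $\Pi'$. The pairs inside a block $\mathcal S$ split into $|\mathcal S|$ matchings, possibly empty: number the elements and color each pair by its sum modulo $|\mathcal S|$. Choosing a uniformly random color in each block gives a random matching $\mathcal J$ with $w(\Pi',\mathcal P)=\E_{\mathcal J}|\mathcal J\cap\mathcal P|$. Disjoint pairs are independent, so Jensen's inequality gives
\[
\E\exp\big(\kappa n\,w(\Pi',\text{false and near})\big)\le2^m .
\]
The list is independent of $A''$. By a union bound, except with probability $2^me^{-\kappa\alpha nm/2}=o(1)$,
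\begin{equation}\label{eq:sound}
w(\Pi',\text{false and near})\le\alpha m\qquad\text{for all }\Pi'\in\mathcal L .
\end{equation}

Let $\Pi^\circ\in\mathcal L$ be closest to $\Pi$. It is independent of $A''$, so $\E\,w(\Pi^\circ,\text{true and far})\le me^{-\kappa n}$. Also $\E\,d(\Pi^\circ,\Pi)\le\alpha^2m$. Hence, except with probability $\alpha+o(1)$,
\begin{equation}\label{eq:complete}
d(\Pi^\circ,\Pi)+w(\Pi^\circ,\text{true and far})\le\alpha m .
\end{equation}

Say that $\Pi'\in\mathcal L$ \emph{passes} if $w(\Pi',\text{far})\le\alpha m$. The estimator $\widehat\Pi$ is a passing partition such that $d^+(\Pi',\widehat\Pi)\le5\alpha m$ for all passing $\Pi'$. If there is none, $\widehat\Pi$ is arbitrary.

Assume \eqref{eq:sound} and \eqref{eq:complete}. By \eqref{eq:w}, every passing $\Pi'$ satisfies $d^+(\Pi',\Pi)\le4\alpha m$. By \eqref{eq:w} again, $\Pi^\circ$ passes, and by the triangle inequality it is an admissible output. Consequently,
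\[
d^+(\widehat\Pi,\Pi)\le4\alpha m,\qquad
d^+(\Pi,\widehat\Pi)\le d(\Pi,\Pi^\circ)+d^+(\Pi^\circ,\widehat\Pi)\le6\alpha m .
\]
Thus $\mathcal R_n(\Delta,V)\le11\alpha+o(1)$, and $\alpha$ was arbitrary.
\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The class $\mathcal M_m(\Delta,V)$ grows as $\Delta$ decreases. So we may take $\Delta^2=\delta n$ with $\delta=2\Lambda-\eps>0$. Fix a finite $v<V$ with $2\lambda>\delta$. Since $1-\lambda/v=\lambda$, we can fix a small $\theta>0$ such that
\[
v(1+\theta)\le V,\qquad\lambda_2:=1-\frac{\delta}{2v(1-\theta)}>\lambda .
\]
Fix $\lambda_1\in(\lambda,\lambda_2)$, and let $k=\lceil(1-\lambda_1^2)^{-n/2}\rceil$ and $m=2k$. With $J$ as in Appendix~\ref{app:test}, we have $\log k\ge J+2\xi n$ for a constant $\xi>0$.

\emph{The instance.} Draw $X_1,\dots,X_k$ independently from $\mathcal N(0,vI_n)$, and draw a uniform permutation $\pi$ of $[k]$. Let $\widetilde A_i$ and $\widetilde A_{k+\pi(i)}$ be two observations of $X_i$ with independent standard Gaussian noise.

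Fix $x_0$ with $\|x_0\|^2=vn$. Call a vector \emph{ordinary} if its squared norm lies in $[(1-\theta)vn,(1+\theta)vn]$. Call $X_i$ \emph{defective} if it is not ordinary, or if it is within $\Delta$ of $x_0$ or of another ordinary $X_j$.

Two ordinary vectors within distance $\Delta$ make an angle whose cosine is at least $\lambda_2$. A spherical cap of this size has measure at most $(1-\lambda_2^2)^{n/2}e^{o(n)}=o(1/k)$. Hence the set $\mathcal D$ of rows with a defective center has expected size $o(k)$.

Replace the rows in $\mathcal D$ by fresh observations of $x_0$. Conditionally on the $X_i$ and $\pi$, the resulting matrix follows \eqref{eq:model} with a configuration $\mu\in\mathcal M_m(\Delta,V)$. Any estimator applied to it is a function of $\widetilde A$, of $\mathcal D$, and of independent randomness $U$.

\emph{Few pairs can be recovered.} Fix $\alpha\in(0,1/2)$. Call pair $i$ \emph{typical} if $G_0(\widetilde A_i,\widetilde A_{k+\pi(i)})\le e^{J+\xi n}$. The logarithm of the left side is a sum of $n$ independent, identically distributed terms of mean $J/n$. So with probability $1-o(1)$, at most $\alpha k/2$ pairs are atypical and $|\mathcal D|\le\alpha k$.

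Suppose in addition that $\err(\widehat\Pi,\Pi(\mu))\le1/2-\alpha$. Then the two partitions agree on a set of at least $k+2\alpha k$ indices. This set contains both members of at least $\alpha k$ nondefective pairs. So there is a set $\mathcal S\subset[k]$ of $s=\lfloor\alpha k/2\rfloor$ typical pairs such that $\widehat\Pi$, restricted to $\mathcal S\cup(k+\pi(\mathcal S))$, is the true matching.

There are at most $16^k$ possible values of $(\mathcal D,\mathcal S,\pi(\mathcal S))$. Fix one, say $(\mathcal D_0,\mathcal S,\mathcal S')$. Run the estimator with the rows in $\mathcal D_0$ replaced, and restrict its output to $\mathcal S\cup(k+\mathcal S')$. This gives a guess for $\pi|_{\mathcal S}$ that is a function of $(\widetilde A,U)$ alone. Let $E$ be the event that $\pi(\mathcal S)=\mathcal S'$, the guess is correct, and all pairs in $\mathcal S$ are typical.

Let $\PP_0$ be the law of $(\pi,\widetilde A,U)$ when the two rows of each pair in $\mathcal S$ are made independent, with the same marginals. The density of $\PP$ with respect to $\PP_0$ is $\prod_{i\in\mathcal S}G_0(\widetilde A_i,\widetilde A_{k+\pi(i)})$, which is at most $e^{s(J+\xi n)}$ on $E$. Under $\PP_0$, given $\pi(\mathcal S)=\mathcal S'$, the bijection $\pi|_{\mathcal S}$ is uniform and independent of $(\widetilde A,U)$. Since $s\ge\alpha k/4$,
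\[
\PP(E)\le\frac{e^{s(J+\xi n)}}{s!}\le\Big(\frac{4e^{1-\xi n}}{\alpha}\Big)^s=o(16^{-k}).
\]
A union bound shows that $\err(\widehat\Pi,\Pi(\mu))>1/2-\alpha$ with probability $1-o(1)$, uniformly over estimators. Letting $\alpha\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}

Call a cluster \emph{clean} if all squared distances between its observations are at most $\ell$, and all squared distances from them to other observations exceed $\ell+1$.

\begin{lemma}\label{lem:clean}
Under the assumptions of Theorem~\ref{thm:tv}, each cluster is clean with probability at least $1-g^2e^{-\kappa n}$, for some $\kappa=\kappa(\eps)>0$.
\end{lemma}

\begin{proof}
A Chernoff bound shows that a given squared distance inside the cluster exceeds $\ell$ with exponentially small probability.

Let $x$ be the center of the cluster. For every other center $y$, put $P_y(t)=\PP(\|x-y+\sqrt2Z\|^2\le t)$. Let $\ell'=(2+\eps/4)n$. By \eqref{eq:rankin}, any ball of squared radius $\ell'$ contains at most $10/\eps$ distinct centers. Hence $\sum_yP_y(\ell')\le10/\eps$. Also $P_y(\ell')\le1/2$, because $\|x-y\|^2>\ell'$.

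Let $\Phi$ be the standard normal distribution function, and let $h=(\sqrt{\ell'}-\sqrt{\ell+1})/\sqrt2$. The Gaussian isoperimetric inequality gives
\[
\Phi^{-1}(P_y(\ell+1))\le\Phi^{-1}(P_y(\ell'))-h .
\]
Since $\Phi(z-h)\le e^{-h^2/2}\Phi(z)$ for $z\le0$, we get $\sum_yP_y(\ell+1)\le(10/\eps)e^{-h^2/2}$. Each $y$ accounts for at most $g^2$ pairs of observations, and $h^2$ is of order $\eps^2n$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We show that $\widehat X$ is constant on each clean cluster and takes different values on different clean clusters. Deleting the other clusters and applying Lemma~\ref{lem:clean} then proves the theorem.

Let $\omega_{ij}=ce^{-r\|A_i-A_j\|^2}$. For a clean cluster $\mathcal S$, the weights inside $\mathcal S$ are at least $10mn$, and the weights leaving $\mathcal S$ are at most $1/(10mn)$. Fix a coordinate, and let $a$ and $x$ be the corresponding columns of $A$ and $\widehat X$. The optimality conditions are
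\begin{equation}\label{eq:kkt}
2(a_i-x_i)=\sum_{j\ne i}\omega_{ij}s_{ij},
\end{equation}
where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=1$ if $x_i>x_j$.

Summing \eqref{eq:kkt} over $\mathcal S$ shows that the averages of $a$ and $x$ over $\mathcal S$ differ by at most $1/(20n)$. Let $\mathcal T\subset\mathcal S$ be the set on which $x$ attains its maximum over $\mathcal S$. For $i\in\mathcal T$ we have $a_i-x_i\le\sqrt\ell+1/(20n)\le2n$. If $\mathcal T\ne\mathcal S$, summing \eqref{eq:kkt} over $\mathcal T$ gives $4mn\ge10mn-m/(10n)$, which is false. So $\widehat X$ is constant on $\mathcal S$, and its value is within Euclidean distance $1/20$ of the sample mean $\bar A_{\mathcal S}$.

The mean squared distance from the observations in $\mathcal S$ to $\bar A_{\mathcal S}$ is at most $\ell/2$. For two clean clusters $\mathcal S$ and $\mathcal S'$, it follows that
\[
\|\bar A_{\mathcal S}-\bar A_{\mathcal S'}\|^2\ge\frac1{|\mathcal S||\mathcal S'|}\sum_{i\in\mathcal S,\,j\in\mathcal S'}\|A_i-A_j\|^2-\ell>1 .
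\]
Hence the values of $\widehat X$ on $\mathcal S$ and $\mathcal S'$ differ.
\end{proof}

\end{document}
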